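# Algorithms for Adversarial Bandit Problems with Constrained Multiple Plays in Small Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm **Exp3.M** of Uchiya, Nakamura and Kudo [21] plays $k$ of $K$ actions per step and stores a weight for every action. We show that such a table is unnecessary even when the plays must form an ordered slate, a matching, a packing or a common independent set of several matroids. To every constraint we attach a number $d$, its *exchange rank*, which in these examples does not grow with $K$. Our algorithm **SparseBand** works under any constraint, keeps $\tilde O(d)$ bits, and has regret $\tilde O(k^{3/2}\sqrt{KT})$ over $T$ steps. For slates and matchings, a second algorithm **PackBand** attains the minimax rate $\tilde O(\sqrt{kKT})$ with $\tilde O(k^2)$ bits.

**Keywords:** multi-armed bandit problem, multiple plays, space complexity, representative sets

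## 1 Introduction

A web page has a few places for advertisements and a very large stock of advertisements to put in them. With this application in mind, Uchiya et al. [21] studied adversarial bandits with multiple plays, and compared algorithms by computational cost as well as by regret. They reduced the space to $O(K)$.

On a real page the plays are constrained. The reward of an advertisement depends on its position, so the player chooses a matching between positions and advertisements [14]. There may also be quotas and mutual exclusions. Regret $O(\sqrt{kKT})$ is attainable under all such constraints [3], again with one stored number per action. For a single play, polylogarithmic space was recently shown to suffice [22]. Applying that algorithm to the list of feasible sets, however, gives only the bound $\tilde O(k\sqrt{K^kT})$. This is the same growth that led Uchiya et al. to replace **Exp3** by **Exp3.M**.

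In this paper, we obtain small space and $\sqrt{KT}$ regret together. Theorem 1 applies to every constraint and bounds the space by its exchange rank, up to logarithmic factors. The exchange rank is $O(k^2)$ for slates and matchings, and at most $k^q$ for the intersection of $q$ matroids represented over one field. Theorem 2 also obtains the optimal dependence of the regret on $k$ for slates, matchings and packings. We know of no earlier algorithm for these constraints with regret $\mathrm{poly}(k)\cdot\tilde O(\sqrt{KT})$ and space polylogarithmic in $K$, even when all rewards are revealed.

## 2 Problem Setting

A problem consists of actions $[K]$, a family $\mathcal S$ of *feasible* subsets of $[K]$, and rewards $x_i(t)\in[0,1]$ for $t\in[T]$, fixed before play. We assume that $\mathcal S$ contains all singletons and is closed under taking subsets. A player who must play a maximal set can fill it up arbitrarily, because rewards are nonnegative. Let $k$ be the largest size of a feasible set.

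At step $t$ the player selects $S(t)\in\mathcal S$, and receives and observes $x_i(t)$ for $i\in S(t)$. For an interval $J$ let $G_i(J)=\sum_{t\in J}x_i(t)$, and write $G_i=G_i([T])$. A set in a subscript denotes a sum over its members. Let $B^*\in\mathcal S$ maximize $G_B$, and put $G^*=G_{B^*}$. The *regret* of an algorithm $\mathbf A$ with total reward $G_{\mathbf A}$ is $G^*-G_{\mathbf A}$.

The *space* of an algorithm is the number of bits it carries from one step to the next, including stored random bits. The family $\mathcal S$ is read-only, and computation within a step is not charged. The notation $\tilde O$ hides powers of $\log(KT)$. By padding and rounding down, we assume that $T=2^n\ge2$ and that rewards are multiples of $1/T$. The rounding costs at most $k$.

In a *$q$-packing problem*, each action occupies $q$ resources, and a set of at most $k$ actions is feasible if no resource is occupied twice. Matchings are the case $q=2$. So are *ordered slates*, where an action is a pair of a position and an item.

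## 3 Previous Works

Space bounds for prediction with expert advice were developed in [20, 19, 18]. Peng and Rubinstein [18] obtained regret $\tilde O(\sqrt{KT})$ in polylogarithmic space, and asked about structured sets of experts. They also showed that an adaptive adversary forces space $\tilde\Omega(\sqrt K)$, so it is essential here that rewards are fixed in advance. For bandits with one play, the bounds of [23, 5, 6] were improved by Xing et al. [22] to $\tilde O(\sqrt{KT})$ regret in polylogarithmic space.

Several of our tools come from earlier work.

- Sampling candidates at every time scale, and analyzing candidates that do not influence the run, are ideas of [18]. Our sampling lemma follows Clarkson [8].
- Charging exploration to a coarser copy of the learner appears in [22].
- The exchange rank bounds the size of representative sets [16], and is a semi-ladder index in the sense of [9]. Proposition 1 uses standard arguments from that area.
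- We use implicit exploration estimates as analyzed in [17].
- Section 7 uses color coding [2], two-level hashing [12] and a master with bonuses [1, 10]. Hashing gives space $\tilde O(k^q)$ for offline packing problems in streams [7].

The main additional difficulty is that an action can only be tried together with partners. A member of $B^*$ may be expensive to try because its partners have not been found, and the same holds for those partners. Steps 3 and 4 in the proof of Theorem 1 break this circle.

## 4 Exchange Rank

A set $Q$ *accepts* $i$ if $i\notin Q$ and $Q\cup\{i\}\in\mathcal S$. Define
$$\mathrm{span}(X)=\{i:\text{every }Q\text{ that accepts }i\text{ accepts some }j\in X\}.$$
This operator is monotone and idempotent, and $X\subseteq\mathrm{span}(X)$. The *exchange rank* $d$ is the greatest length of a sequence of actions, each outside the span of its predecessors. Equivalently, there are sets $Q_a$ such that $Q_a$ accepts $i_a$ but no $i_b$ with $b<a$. Always $k\le d\le K$.

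**Proposition 1.**

1. *For a matroid, $d=k$.*
2. *For a $q$-packing problem, $d\le\binom{qk}{q}$.*
3. *For the common independent sets of size at most $k$ in $q$ matroids represented over one field, $d\le k^q$.*
4. *For the sets of size at most $k$ that are independent in a graph of maximum degree $\Delta$, $d\le k(\Delta+1)$.*
5. *For the intersection of any two families of exchange ranks $d_1$ and $d_2$, $d<\binom{d_1+d_2}{d_1}$.*

*Proof.* Take sequences $i_a,Q_a$ as above.

(1) The span is the matroid closure.

(2) The $q$ resources of $i_a$ avoid the at most $q(k-1)$ resources of $Q_a$, while those of $i_b$ meet them for $b<a$. By the skew Bollobás theorem [11], such a sequence of pairs of sets has length at most $\binom{qk}{q}$.

(3) Over an extension field, represent the truncation of the $p$th matroid by $k$-dimensional vectors $u_i^p$. Choose a linear form $\phi_a^p$ that vanishes on the vectors of $Q_a$ but not on $u^p_{i_a}$. The matrix with entries $\prod_p\phi_a^p(u_{i_b}^p)$ is triangular with nonzero diagonal, and has rank at most $k^q$.

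(4) The last set $Q_a$ fails to accept at most $(k-1)(\Delta+1)$ actions.

(5) Color each pair $b<a$ by a family in which $Q_a$ does not accept $i_b$, and apply the Erdős–Szekeres bound on Ramsey numbers. □

For $w\in\mathbb R_{\ge0}^K$, define $\mathrm{cl}(w)_i=\max\{\theta:i\in\mathrm{span}\{j:w_j\ge\theta\}\}$.

**Lemma 1.** *The map $\mathrm{cl}$ is monotone and idempotent, and $w\le\mathrm{cl}(w)$. If $Q$ accepts $i$, it accepts some $j$ with $w_j\ge\mathrm{cl}(w)_i$. The vector $\mathrm{cl}(w)$ is determined by at most $d$ pairs $(j,w_j)$.*

*Proof.* The upper level sets of $\mathrm{cl}(w)$ are the spans of those of $w$, which gives the first two statements. For the third, scan the actions by decreasing weight, and keep each one that is outside the span of those already kept. □

## 5 Maintaining a Small Set of Candidates

Fix $\delta\in(0,1)$. Let $\ell$ be the least power of two above $c\log_2(2KT/\delta)$, where $c$ is a large constant. In particular, $\ell\ge64(n+1)$. An event is *likely* if it fails with probability at most $(KT\ell)^{O(1)}e^{-\ell}$. Put $m=2d\ell$ and $\kappa=K/d$.

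A *node* is a dyadic subinterval of $[T]$, and has height $a$ if its length is $2^a$. The left and right halves of $I$ are $I^-$ and $I^+$. For a function $\varphi$ on nodes, put $\varphi^\oplus(I)=\varphi(I^-)+\varphi(I^+)$, with $\varphi^\oplus=0$ on leaves. On any other interval, $\varphi$ denotes the sum over the maximal nodes in that interval. We call $\varphi$ *superadditive* if $\varphi\ge\varphi^\oplus$.

Subroutine **Scout** (Fig. 1) computes a *price* vector $\lambda(A)$ for each node $A$. It holds *tokens* $(i,J)$, each with a *label* $b\in\{0,\dots,n\}$. The *stages* of $(i,J)$ are the node $J$ and the nodes $A^+$ with $J\subseteq A^-$. They tile the time from the start of $J$ onward.

Label $b$ *tracks* $i$ on a node $I$ if $I$ lies in a stage that one of its tokens $(i,J)$ has entered alive. This is known when $I$ starts. When $I$ ends, the label receives a value $g_i^b(I)$ as input. The *score* of a token of label $b$ at a node $A\supseteq J$ is
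$$\lambda_i(\text{the part of }A\text{ before }J)+\sum_{\text{stages }I\subseteq A}\bigl(g_i^b(I)-\tau\bigr).$$

> **Scout**
> Parameters: a toll $\tau\in\mathbb N$, and a span operator of exchange rank at most $d$
>
> **When a node $J$ starts,** for each label $b\ge\mathrm{height}(J)$, draw $m$ independent uniform actions $i$ and create tokens $(i,J)$ of label $b$.
>
> **When a node $A$ of height $a$ ends** (children first), consider the living tokens $(i,J)$ with $J\subseteq A$.
> 1. Let $w_i$ be the maximum of $\lambda_i^\oplus(A)$ and the scores at $A$ of the tokens of action $i$ and label $a$. Set $\lambda(A)=\mathrm{cl}(w)$, and delete the tokens of label $a$.
> 2. For each $b>a$, delete the tokens of label $b$ whose score at $A$ is at most $\lambda_i(A)$. If more than $3m$ remain, keep the first $3m$.

**Fig. 1.** Subroutine **Scout**.

At most $4m$ tokens of one label enter a given stage. Hence a label tracks at most $4m(n+1)$ actions at a time.

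**Lemma 2.** *Suppose that the inputs are multiples of $1/T$ in $[0,kT]$, and that the inputs of each label are a fixed function of what that label has tracked. Suppose also that there are fixed numbers $\tilde g_i^a(I)$, zero on leaves, such that*
$$g_i^a(I)\ge\tilde g_i^a(I)\ge g_i^b(I)\qquad(b>a),\tag{1}$$
*each inequality holding whenever its input is defined. Then it is likely that every action $i$ has a partition $\mathcal P$ of $[T]$ into at most $1+n\kappa$ nodes with*
$$\lambda_i([T])\ge\sum_{I\in\mathcal P}\bigl(\tilde g_i^n(I)-\tau\bigr).$$

*Proof.* By induction on $a$, prices at height $a$ depend only on the draws of labels at most $a$.

Let $A$ have height $a$. The *ideal score* of a pair $(i,J)$ is its score computed with $\tilde g^a$. Let $U(A)$ consist of the pairs with $J\subseteq A$ whose ideal score exceeds $\lambda_i(A')$ at every node $A'$ with $J\subseteq A'\subseteq A$.

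Condition on the labels below $a$. Then $U(A)$ is determined by $\lambda(A)$, which has at most $e^{d\ell}$ possible values by Lemma 1. The pairs of one action $i$ in $U(A)$ are determined by $\lambda_i(A)$, which has at most $kT^2+1$ possible values. The draws of label $a$ miss a fixed set of $s$ pairs with probability at most $e^{-ms/K}$. A union bound makes the following likely.

(i) If $U(A)$ contains no pair drawn by label $a$, then $|U(A)|\le K$, and $U(A)$ has at most $\kappa$ pairs of each action.

Now condition on label $a$ as well, which fixes $U(A)$. Chernoff's bound makes the following likely.

(ii) If $|U(A)|\le K$, each label $b>a$ drew at most $3m$ tokens in $U(A)$.

Assume (i) and (ii) for all nodes. We show by induction on the height that the conclusion of (i) holds and that the cap $3m$ never deletes a token. Suppose label $a$ drew a pair in $U(A)$. By (1), its scores are at least the ideal ones, so it lives until $A$ is processed. Step 1 then makes $\lambda_i(A)$ at least its ideal score, contrary to the definition of $U(A)$. Thus (i) applies. By (1) again, every token of a label $b>a$ that passes the score test at $A$ lies in $U(A)$. So (ii) completes the induction.

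Fix $i$. Mark the at most $\kappa$ nodes $J$ with $(i,J)\in U([T])$, together with their ancestors. The maximal unmarked nodes and the marked leaves partition $[T]$ into at most $1+n\kappa$ *tiles*. Put $\Lambda(t)=\lambda_i((0,t])$. Since $\lambda_i$ is superadditive, $\Lambda$ is nondecreasing.

Walk from time $0$ to $T$ along tile boundaries. Suppose the next tile $J$ starts just after time $s$. If $J$ is a marked leaf, add it to $\mathcal P$ and cross it, noting that $\tilde g_i^n(J)-\tau\le0$. Otherwise the ideal score of $(i,J)$ is at most $\lambda_i(A)$ at some $A=(r,t]\supseteq J$. We have $\Lambda(s)=\Lambda(r)+\lambda_i((r,s])$ and $\Lambda(t)\ge\Lambda(r)+\lambda_i(A)$. Therefore
$$\Lambda(t)-\Lambda(s)\ge\sum_{\text{stages }I\subseteq A}\bigl(\tilde g_i^n(I)-\tau\bigr).$$
Add these stages to $\mathcal P$ and move to $t$. Each stage is $J$ or a child of a marked node, hence a union of tiles. Summing along the walk proves the lemma. □

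## 6 Small-Space Algorithm for Arbitrary Constraints

Put $N=d\ell^5$. Let $L$ be the largest power of two with $L\le T/(k\kappa)$, and let $H$ be the least power of two with $H^2\ge2N\ell L$. If $T<k\kappa$ or $H\ge L$, Theorem 1 below follows from the trivial bound $kT$. We therefore assume neither holds.

**SparseBand** has a *layer* for each precision $h=H,2H,\dots,L/2$. In layer $h$, put
$$\tau=k\ell^2h,\qquad e(J)=h(2+|J|/L).$$
The layer runs two copies of **Scout** with toll $\tau$. The first uses the span of $\mathcal S$, and looks for substitutes for the members of $B^*$. The second uses the span of the single-play problem, in which any nonempty set spans $[K]$. It looks for single actions that improve on the next coarser layer.

Let $P(I)$ be the set of actions tracked on $I$ in the layer, and let $P^*(I)$ be the union over all layers. A prime refers to layer $2h$. When $2h=L$, we take $P'$ to be empty and all primed values to be zero.

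**Probes.** Whenever a label of either copy tracks $i$ on a node $I$ with $|I|>h$, it starts a *probe* of $i$ at the beginning of $I$. Each combination of layer, copy, label and such a height owns $4m(n+1)$ *slots*, which its probes fill in the order of their actions. There are at most $N$ slots. A slot $\sigma$ for nodes of length $|I|$ has rate
$$\gamma_\sigma=\ell\min\{|I|,L\}/h^2.$$
The rates sum to at most $1/2$. An additional slot $0$ is always empty and has the remaining rate $\gamma_0\ge1/2$.

At each step one slot $\omega_t$ is drawn according to the rates. If it holds an active probe, the action of that probe is played. A probe in slot $\sigma$ thus knows
$$\hat G(J)=\sum_{t\in J}x_i(t)\,\mathbf 1[\omega_t=\sigma]/\gamma_\sigma$$
for intervals $J$ on which it is active.

**Values.** When a node $I$ ends, the layer computes the following for its tracked actions:
$$\begin{aligned}
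v_i^b(I)&=\max\{(v_i^b)^\oplus(I),\ \hat G(I)-(2b+1)e(I)\},\\
y_i(I)&=\max\{y_i^\oplus(I),\ \hat G(I)-e(I)\},\\
W(I)&=\max\Bigl\{W^\oplus(I),\ \max_{B\in\mathcal S,\,B\subseteq P(I)}y_B(I)-kh\Bigr\},\\
f_i^b(I)&=\max\{(f_i^b)^\oplus(I),\ W'(I),\ C_i(I,I)+v_i^b(I)-kh\}.
\end{aligned}\tag{2}$$
Here
$$C_i(I,J)=\max\{y'_Q(J):Q\subseteq P'(I),\ Q\text{ accepts }i\}.$$
In the first line, $\hat G$ comes from the label's own probe of $i$ on $I$. That term is omitted if there is no such probe or it was stopped. In the second line, the maximum includes every probe of $i$ in the layer that was active throughout $I$. Each copy computes its own $v^b$. The first copy takes $v^b$ as input, and the second takes $f^b$.

**Stopping.** A probe of $i$ on $I$ with label $b$ is stopped after the first proper prefix $J$ of $I$ with
$$W'(J)-C_i(I,J)-\hat G(J)>\tau+(2n-2b+1)e(I).\tag{3}$$

**Playing.** Let $D_t^\sigma$ be the convex hull of the indicator vectors of those feasible subsets of $P^*(\{t\})$ that contain the action of the active probe in $\sigma$, if there is one. Put $D_t=\sum_\sigma\gamma_\sigma D_t^\sigma$. Fig. 2 shows the whole algorithm.

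> **SparseBand**
> Parameter: $\eta=2\ell/H$
>
> **For each** $t=1,\dots,T$
> 1. Create the tokens and probes of the nodes starting at $t$. Discard the weights of actions outside $P^*(\{t\})$, and give new actions weight $w_i(t)=1/(NT)$.
> 2. Let $p(t)$ minimize $\sum_i\bigl(p_i\ln(p_i/w_i(t))-p_i\bigr)$ over $D_t$. Write $p(t)=\sum_\sigma\gamma_\sigma p^\sigma$ with $p^\sigma\in D_t^\sigma$.
> 3. Draw $\omega_t$, and play a random feasible set $S(t)$ with marginals $p^{\omega_t}$.
> 4. Set $\hat l_i(t)=(1-x_i(t))\mathbf 1[i\in S(t)]/(p_i(t)+\eta)$ and $\hat x_i(t)=1-\hat l_i(t)$.
> 5. Let the next weight of $i$ be $p_i(t)\bigl(1+\eta\hat x_i(t)+\eta^2\hat x_i(t)^2\bigr)$, rounded up to a multiple of $1/(NT)$.
> 6. From the coarsest layer to the finest, process the nodes ending at $t$ by (2) and Fig. 1, and apply (3).

**Fig. 2.** Algorithm **SparseBand**.

**Theorem 1.** *For any family $\mathcal S$ of exchange rank $d$, **SparseBand** uses $O(d\ell^7)$ bits, where $\ell=O(\log(KT/\delta))$. For any assignment of rewards,*
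$$G^*-G_{\mathbf{SparseBand}}=O\bigl(\ell^6k^{3/2}\sqrt{KT}\bigr)$$
*holds with probability at least $1-\delta$.*

*Proof.* Prices and values are kept only for completed left children of unfinished nodes, and each price vector takes $d$ pairs. A token keeps its running score, and a probe keeps one counter per height. With the weights, this makes $O(N\ell)$ numbers. Each $1/\gamma_\sigma$ with $\sigma\ne0$ is a power of two between $2$ and $T$. Hence estimates, values and prices are multiples of $1/T$, and every stored number has $O(\ell)$ bits. This proves the space bound.

We bound the regret in six steps.

**Step 1: Lemma 2 applies.** Fix a slot $\sigma\ne0$, an action $i$, and an interval $J$ in a node $I$ of that slot's height. The terms of $\hat G(J)-G_i(J)$ are independent and centered, with magnitude and variance at most $1/\gamma_\sigma$. Since $\theta=\ell/h\le\gamma_\sigma$, exponential moments give
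$$|\hat G(J)-G_i(J)|\le\ell/\theta+\theta|J|/\gamma_\sigma\le e(J)\tag{4}$$
except with probability $2e^{-\ell}$. So it is likely that (4) holds for all these choices. This event depends only on $\omega_1,\dots,\omega_T$, and we assume it. It implies $v_i^b(I)\le y_i(I)\le G_i(I)$.

For any action $i$, tracked or not, call $I$ *$a$-blocked* if some proper prefix $J$ satisfies
$$W'(J)-C_i(I,J)-G_i(J)>\tau+(2n-2a)e(I).$$
By (4), a probe of label $a$ is not stopped unless $I$ is $a$-blocked. A probe of label $b>a$ is always stopped if $I$ is $a$-blocked. Define
$$\tilde v_i^a(I)=\max\{(\tilde v_i^a)^\oplus(I),\ G_i(I)-(2a+2)e(I)\},$$
omitting the second term when $I$ is $a$-blocked. Define $\tilde f^a$ by the last line of (2), with $\tilde v^a$ in place of $v^b$. Both vanish on leaves. Induction on the height gives (1) for $v,\tilde v$, and then for $f,\tilde f$.

Condition on all $\omega_t$ and on the draws of the coarser layers. Then $\tilde v$ and $\tilde f$ are fixed, and the inputs of a label depend only on what it has tracked. In particular, they do not depend on the rest of $S(t)$. So Lemma 2 applies, and we assume its conclusion for both copies in every layer. From now on, "blocked", $\tilde v$ and $\tilde f$ refer to $a=n$.

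**Step 2: Prices can be earned.** A *schedule* $\Sigma$ is a set of pairs $(j,J)$, where $J$ is a node and $j\in P^*(J)$. We require that for each $t$, the actions of the pairs covering $t$ are distinct and form a feasible set $\Sigma(t)$. Define
$$\mathrm{net}(\Sigma)=\sum_{(j,J)\in\Sigma}(G_j(J)-H),\qquad Z=\max_\Sigma\mathrm{net}(\Sigma)-G^*.$$
By induction, each of $W(I)$, $f_i^b(I)$ and the second copy's price on $I$ is at most the net value of some schedule within $I$.

Let $\lambda$ be the first copy's price in layer $h$, and put
$$R_h=\sum_{i\in B^*}\max\{0,\ G_i-\lambda_i([T])\},\qquad R_L=G^*.$$
Call a schedule *compatible with $Q$* if every $\Sigma(t)$ is disjoint from $Q$ and $\Sigma(t)\cup Q$ is feasible. We claim that each $Q\subseteq B^*$ has a compatible schedule, all of whose pairs satisfy $j\in P(J)$, with
$$G_Q+\sum_{(j,J)\in\Sigma}y_j(J)\ge G^*-R_h+\tau|\Sigma|.\tag{5}$$

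Define $\pi(I)=\mathrm{cl}(w)$, where $w_j=\max\{\pi_j^\oplus(I),\,y_j(I)-\tau\}$ and the second term is present only for $j\in P(I)$. By induction and superadditivity, every score of action $i$ at $A$ is at most $\pi_i(A)$. Hence $\lambda\le\pi$.

Let $Q$ and $S$ be any disjoint sets with feasible union. We construct a schedule within $I$, compatible with $Q$, with $\sum(y_j(J)-\tau)\ge\pi_S(I)$. By Lemma 1, we can replace the members $i$ of $S$, one at a time, by actions $j$ with $w_j\ge\pi_i(I)$. The actions remain distinct and the union remains feasible. Let $S_1$ consist of the replacements whose weight is given by the second term, and let $S_2$ be the rest. Use the pairs $(j,I)$ for $j\in S_1$. If $I$ is not a leaf, recurse on both halves with $(Q\cup S_1,S_2)$. Taking $I=[T]$ and $S=B^*\setminus Q$ proves (5).

Estimates are additive and $e(I^-)+e(I^+)=e(I)+2h$. Thus, on nodes other than leaves,
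$$y_j(I)\le y_j^\oplus(I)+2h,\qquad W(I)\le W^\oplus(I)+3kh.\tag{6}$$
Let $\mathcal Q$ be a partition of $[T]$ into nodes, none of which strictly contains a node of $\Sigma$. On each $I\in\mathcal Q$, the set $\Sigma(t)$ is a constant set $B_I\subseteq P(I)$. Each halving used to form $\mathcal Q$ affects at most $k$ pairs, so (6) gives
$$\sum_{I\in\mathcal Q}y_{B_I}(I)\ge\sum_{(j,J)\in\Sigma}y_j(J)-2kh|\mathcal Q|.\tag{7}$$
There is such a partition with $|\mathcal Q|\le1+n|\Sigma|$. Using (5) with $Q=\emptyset$, and $3khn\le\tau$, we obtain
$$G^*+Z\ge W([T])\ge G^*-R_h-kh.\tag{8}$$
Inequalities (5)–(8) hold trivially for the empty layer $L$.

**Step 3: Members of $B^*$ are rarely blocked, unless $Z$ is large.** Put $\epsilon=5kh+2\ell h$, so that $(n+1)\epsilon\le\tau/4$. For every $Q\subseteq P'(I)$ that accepts $i$, we claim
$$\tilde f_i(I)\ge y'_Q(I)+G_i(I)-\ell e(I)-kh+\tfrac\tau2\,\mathbf 1[I\text{ is blocked}].\tag{9}$$
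If $I$ is not blocked, this follows from the definitions. Otherwise let $J$ be a prefix that blocks it. Then
$$\tilde f_i(J)\ge W'(J)>y'_Q(J)+G_i(J)+\tau.$$
Apply (9) inductively to the maximal nodes of $I\setminus J$. Together with those of $J$, there are at most $n+1$ nodes. By superadditivity and (6) for layer $2h$,
$$\tilde f_i(I)\ge y'_Q(I)+G_i(I)+\tau-(n+1)\epsilon-\ell h|I|/L,$$
which proves (9).

Fix $i\in B^*$, and let $X_i$ be its number of blocked nodes. Take $\Sigma$ from (5) for layer $2h$ and $Q=\{i\}$. Take $\mathcal P$ from Lemma 2 for the second copy. Call a node *cut* if it strictly contains a node of $\Sigma$ or of $\mathcal P$. At most $n(|\Sigma|+\kappa)$ nodes are cut. Let $X^a$ count the blocked nodes of height $a$ that are not cut, and put $Y^a=|\Sigma|+\kappa+X^a$.

Halve all cut nodes and all proper ancestors of these $X^a$ nodes. The resulting partition refines $\mathcal P$, has at most $(n+1)Y^a$ parts, and has the $X^a$ nodes among its parts. Apply (9) to each part with $Q=B_I$. Then use (7) and (5) for layer $2h$, whose toll is $2\tau$. This gives
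$$\begin{aligned}
G^*+Z&\ge\sum_{I\in\mathcal P}\tilde f_i(I)-(n+1)\kappa\tau\\
&\ge G^*-R_{2h}+2\tau|\Sigma|+\tfrac\tau2X^a-\tfrac\tau4Y^a-\ell hT/L-(n+1)\kappa\tau.
\end{aligned}$$
Since $T/L<2k\kappa$, we have $\ell hT/L\le\kappa\tau$. It follows that $\tau Y^a/4\le Z+R_{2h}+\ell\kappa\tau$. Leaves are never blocked, so
$$X_i\le\sum_{a=1}^nY^a\le\frac{4n}{\tau}\,(Z+R_{2h}+\ell\kappa\tau).\tag{10}$$

**Step 4: Each layer is accurate.** Take the partition of Lemma 2 for $i\in B^*$ and the first copy. Halve blocked parts until none remain. This leaves at most $1+n\kappa+X_i$ parts, each with $\tilde v_i(I)\ge G_i(I)-\ell e(I)$. Therefore
$$G_i-\lambda_i([T])\le(1+n\kappa)(\tau+2\ell h)+2\ell hX_i+\ell hT/L\le\ell\kappa\tau+2\ell hX_i.$$
Put $r_h=k\ell\kappa\tau=k^2\ell^3\kappa h$ and $Z_+=\max\{Z,0\}$. Sum over $B^*$, and use (10) and $\ell\ge64n$. We get $R_h\le2r_h+(Z+R_{2h})/8$. Since $R_L\le kT\le r_L$, downward induction on $h$ gives
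$$R_h\le3r_h+Z_+/7.\tag{11}$$

**Step 5: The probes are affordable.** For each slot $\sigma\ne0$, say of layer $h$ and height $a$, we construct a schedule $\Sigma_\sigma$ that contains the slot's action whenever its probe is active.

Consider a node $I$ of height $a$. If the slot is empty on $I$, use a schedule of net value at least $W'(I)$. Otherwise let its probe of $i$ be active on $(s,t]$, and put $J=(s,t-1]$. The probe was not stopped after $J$. By (3) and (4), some $Q\subseteq P'(I)$ accepts $i$ and satisfies
$$G_Q(J)+G_i(J)\ge W'(J)-\tau-\ell e(I).$$
If $J$ is empty, take $Q=\emptyset$. Schedule $Q\cup\{i\}$ on the maximal nodes of $J$ and on the leaf $\{t\}$, where $W'$ is zero. On each maximal node of the rest of $I$, use a schedule of net value at least $W'$.

Each $I$ has been divided into at most $n+1$ nodes. By (6) and (8) for layer $2h$,
$$\mathrm{net}(\Sigma_\sigma)\ge G^*-R_{2h}-3\tau T/\min\{2^a,L\}.$$
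The last term times $\gamma_\sigma$ equals $3k\ell^3T/h$. Since $NT\le k\kappa H^2/\ell$, these products sum to at most $r_H$. Also $\sum_{\sigma\ne0}\gamma_\sigma r_{2h}\le r_H$.

Let $\Sigma_0$ have net value $G^*+Z$. By (11),
$$\sum_\sigma\gamma_\sigma\,\mathrm{net}(\Sigma_\sigma)\ge G^*+\gamma_0Z-Z_+/14-4r_H\ge G^*-8r_H.\tag{12}$$
For $Z\ge0$, the last inequality uses $\gamma_0\ge1/2$. For $Z<0$, it uses $Z\ge-4r_H$, which follows from (8) and (11).

**Step 6: The player competes with this mixture.** Put $u(t)=\sum_\sigma\gamma_\sigma\mathbf 1_{\Sigma_\sigma(t)}$, which lies in $D_t$. Write $|\cdot|$ for the sum of the coordinates of a vector, and suppress $t$ where possible.

Let $w^+$ be the weights produced in line 5 of Fig. 2. Since $|\eta\hat x_i|\le1$, we have $p_ie^{\eta\hat x_i}\le w_i^+\le3$. The optimality of $p$ gives $\langle u,\ln(p/w)\rangle\ge\langle p,\ln(p/w)\rangle\ge|p|-|w|$. Hence
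$$\eta\langle u,\hat x\rangle\le\langle u,\ln(w^+/w)\rangle+|w|-|p|.$$
Sum over $t$. Along each pair of each schedule, the first term telescopes to at most $\ln(3NT)\le\ell$. Rounding and new actions add at most $1/T$ to the total weight per step. Thus
$$\sum_t\langle u,\hat x\rangle\le\frac\ell\eta\sum_\sigma\gamma_\sigma|\Sigma_\sigma|+\frac1\eta+\sum_t\bigl(\langle p,\hat x\rangle+\eta\langle p,\hat x^2\rangle\bigr).\tag{13}$$

Direct calculation gives $\langle p,\hat x\rangle=x_S+|p|-|S|+\eta|\hat l|$ and $\langle p,\hat x^2\rangle\le k+|\hat l|$. Both $|S|$ and $\eta|\hat l|$ lie in $[0,k]$, with conditional means $|p|$ and at most $\eta N$, respectively. By Azuma's inequality, it is likely that the last sum in (13) is at most
$$G_{\mathbf{SparseBand}}+3\eta NT+3k\sqrt{2T\ell}.$$

For the left side, put $z=\eta(1-x_i)\mathbf 1[i\in S]/p_i$. Then $\eta\hat l_i\le z/(1+z)\le\ln(1+z)$, so the conditional mean of $e^{\eta\hat l_i}$ is at most $e^{\eta(1-x_i)}$. This remains true if we set $\hat l_i=0$ when $i$ is not tracked. By Markov's inequality, it is likely that $\sum_{t\in J}\hat x_i(t)\ge G_i(J)-\ell/\eta$ for all actions $i$ and nodes $J$.

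Since $2\ell/\eta=H$, inequality (13) now yields
$$\sum_\sigma\gamma_\sigma\,\mathrm{net}(\Sigma_\sigma)\le G_{\mathbf{SparseBand}}+1/\eta+3\eta NT+3k\sqrt{2T\ell}.$$
Combine this with (12). We have $\eta NT\le2k\kappa H$ and $r_H=O(\ell^6k^{3/2}\sqrt{KT})$, which gives the stated bound. For large $c$, all the likely events hold together with probability at least $1-\delta$. □

Setting $\delta=1/T$ and using Proposition 1 gives the following.

**Corollary 1.** *Expected regret $\tilde O(k^{3/2}\sqrt{KT})$ is attainable with $\tilde O(k^q)$ bits for the intersection of $q$ matroids represented over one field, and with $\tilde O(k(\Delta+1))$ bits for exclusions given by a graph of maximum degree $\Delta$. For any fixed number of arbitrary matroids, it is attainable with $F(k)\cdot\mathrm{polylog}(KT)$ bits, for some function $F$.*

## 7 Optimal Regret for Slates, Matchings and Packings

Theorem 1 loses a factor $k$ against the best bound with unlimited space. For $q$-packing problems with fixed $q$, we remove this factor by using **SparseBand** only for single plays. We may assume $kT\ge K$, since otherwise $kT\le\sqrt{kKT}$. In this section $\ell=\lceil c\log_2(2KT)\rceil$, where $c$ is large in terms of $q$.

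Number the resources from $1$ to at most $qK$. Send them to $k'$ buckets by an $\ell$-wise independent hash function, where $k'\in[qk,2qk)$ is a power of two. The function takes $O(\ell^2)$ bits. A *class* consists of the resources in one bucket that have a given residue modulo one of the first $\ell^3$ primes. For each $q$-tuple of classes, form the *cell* of actions whose $j$th resource lies in the $j$th class for every $j$.

There are $\tilde O(k^q)$ nonempty cells, of total size $K\ell^{3q}$. Split them into parts no larger than their average size, rounded up. We obtain $M=\tilde O(k^q)$ cells of size at most $\nu$, with $M\nu=\tilde O(K)$. The cells are determined by the hash function and need not be stored. A set of cells is *safe* if every choice of one action per cell gives distinct actions that form a feasible set.

**Proposition 2.** *With probability at least $1-1/T$, there is a safe set $C^*$ from which $B^*$ can be chosen, one action per cell.*

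*Proof.* The probability that some bucket receives $\ell$ or more resources of $B^*$ is at most $k'/\ell!\le1/T$. Otherwise, in each bucket, the product of the pairwise differences of these resources has fewer than $\ell^3$ prime factors. One of our primes therefore gives them distinct residues. So the resources of $B^*$ lie in pairwise disjoint classes, and the corresponding cells form a safe set. □

Put $\alpha_0=\min\{1,k/M\}$ and $T'=3\ell\lceil\alpha_0T\rceil$. Each cell runs a single-play learner with horizon $T'$. Apply Theorem 1 with $k=d=1$ to each prefix of the rewards, padded with zeros. With probability at least $1-e^{-\ell}$, the learner's regret on every prefix is at most some $\rho=\tilde O(\sqrt{\nu T'})$. We take $\rho\ge\sqrt{T'}$.

A learner keeps its proposed action until it is *fed* the reward of that action. After $T'$ feeds, it proposes a fixed action. Let $D$ be the set of vectors in the convex hull of the safe sets whose coordinates are all at least $1/(MT)$. Fig. 3 shows the algorithm.

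> **PackBand**
> Parameter: $\beta=12\rho$
> Initialization: set $\alpha_c=\alpha_0$ and start a learner in every cell $c$
>
> **For each** $t=1,\dots,T$
> 1. Let $p(t)$ maximize $\langle p,\sum_{s<t}r(s)\rangle+\beta\sum_c\ln p_c$ over $D$.
> 2. If $p_c(t)<\alpha_c$, halve $\alpha_c$ until $\alpha_c\le p_c(t)$, start a new learner in $c$, and set $b_c(t)=2\rho/\alpha_c$. Otherwise set $b_c(t)=0$.
> 3. Draw a safe set $C$ with marginals $p(t)$, and play the proposals $a_c(t)$ for $c\in C$.
> 4. Feed the learner of each $c\in C$ with probability $\alpha_c/p_c(t)$.
> 5. Set $\hat x_c(t)=x_{a_c(t)}(t)\mathbf 1[c\in C]/p_c(t)$. Let $r_c(t)$ be $\hat x_c(t)+b_c(t)$, rounded up to a multiple of $1/T$.

**Fig. 3.** Algorithm **PackBand**.

**Theorem 2.** *For any $q$-packing problem with fixed $q$, **PackBand** uses $\tilde O(k^q)$ bits, and*
$$G^*-E[G_{\mathbf{PackBand}}]=\tilde O(\sqrt{kKT})$$
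*holds for any assignment of rewards.*

*Proof.* Each cell stores one learner, one rate and one sum, which gives the space bound. Fix a hash function for which $C^*$ exists. The other case contributes at most $k$ to the expected regret.

Each cell receives at most $\ell$ nonzero bonuses $b_c$, and each has $p_cb_c\le4\rho$. Thus $p_cr_c\le\beta/2$. For $0\le\xi\le1/2$,
$$\max_{z>0}\{\xi(z-1)-(z-1-\ln z)\}=-\ln(1-\xi)-\xi\le\xi^2.$$
The standard inequality for following the regularized leader [15, Ch. 28] therefore gives, for every $u\in D$,
$$\sum_t\langle r(t),u-p(t)\rangle\le\beta M\ln(MT)+\frac1\beta\sum_{t,c}\bigl(p_c(t)r_c(t)\bigr)^2.$$
We have $E\sum_{t,c}(p_c\hat x_c)^2\le\alpha_0MT\le M\rho^2$. The bonuses and the rounding contribute $O(M\rho\ell)$ to $\sum_t\langle r,p\rangle$ and to the last term. Taking $u=(1-1/T)\mathbf 1_{C^*}+\mathbf 1/(MT)$, we obtain
$$E\sum_{c\in C^*}\sum_t\Bigl(x_{a_c(t)}(t)+\tfrac12b_c(t)\Bigr)\le E[G_{\mathbf{PackBand}}]+O(M\rho\ell).\tag{14}$$

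Consider one learner with rate $\alpha$. Given the past and all its own random bits, it is fed with probability exactly $\alpha$ at each step. Extend its feeding indicators by fresh coins after it is replaced. Given the history at its start, these indicators are independent of one another and of its random bits. Conditioned on them, it faces a fixed reward sequence. So, except with probability $2e^{-\ell}$, it is fed at most $T'$ times and has regret at most $\rho$ on every prefix of its fed steps.

Let $i$ be the member of $B^*$ chosen from $c\in C^*$. Weight each fed step by $1/\alpha_c$ and sum over the learners of $c$. This gives
$$E\sum_t\bigl(x_i(t)-x_{a_c(t)}(t)\bigr)\le\frac\rho{\alpha_0}+\frac12E\sum_tb_c(t)+1.$$
The final $1$ covers the failure events, because $\alpha_c\ge1/(2MT)$.

Sum over $C^*$ and combine with (14), in which the same bonuses appear. Since $|C^*|\le\alpha_0M$, the regret is $O(M\rho\ell)$. Finally,
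$$M\rho=\tilde O\bigl(\sqrt{M\nu\cdot MT'}\bigr)=\tilde O\bigl(\sqrt{K(kT+M)}\bigr)=\tilde O(\sqrt{kKT}).\qquad\square$$

## 8 Lower Bounds on the Regret and the Space

The next two bounds use standard arguments, the first of them from [4, 21]. They show how far Theorems 1 and 2 could be improved.

**Proposition 3.** *For ordered slates with $k$ positions and $s\ge\max\{2k,4\}$ items, so that $K=ks$, and for $T\ge s$, every algorithm has expected regret at least $\sqrt{kKT}/32$ on some assignment of rewards.*

*Proof.* Choose a full slate uniformly at random. Use independent Bernoulli rewards, with mean $1/2+\varepsilon$ on its pairs and $1/2$ elsewhere, where $\varepsilon=\sqrt{s/T}/8$.

Fix a position and the special items of the other positions. The special item of this position is uniform over at least $s/2$ items. If its advantage is removed, its pair is played at most $2T/s$ times on average. Each observation of the pair contributes at most $4\varepsilon^2$ to the relative entropy. By Pinsker's and Jensen's inequalities, with the advantage it is played at most $2T/s+2\varepsilon T\sqrt{T/s}\le3T/4$ times on average. The regret is thus at least $k\varepsilon T/4$. □

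**Proposition 4.** *If all sets of at most $k$ actions are feasible, every algorithm with at most $(k/2)\log_2(K/4k)-1$ bits has expected regret at least $kT/4$ on some assignment of rewards.*

*Proof.* Give reward $1$ at all steps to a uniformly random $k$-set $B$, and $0$ to the other actions. From any fixed memory state, the selected set meets $B$ in at least $k/2$ actions with probability at most $2^k(k/K)^{k/2}$. The sum over all states is at most $1/2$. So the expected reward per step is at most $3k/4$. □

*Remark 1.* In Proposition 4 we have $d=k$, so the dependence of the space on $d$ cannot be improved for all families. We do not claim that every individual family needs space of order $d$.

## 9 Concluding Remarks

Table 1 compares our bounds with earlier ones. Whenever the exchange rank is bounded in terms of $k$, the optimal dependence of the regret on $K$ and $T$ is attainable, up to logarithms, in space polylogarithmic in both.

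**Table 1.** Regret and space, with logarithmic factors omitted.

| Algorithm | Constraint | Regret | Space |
|---|---|---|---|
| **Exp3.M** [21] | any $k$ actions | $\sqrt{kKT}$ | $K$ |
| Mirror descent [3] | arbitrary | $\sqrt{kKT}$ | $K$ |
| [22], run on feasible sets | arbitrary | $\mathrm{poly}(k)\sqrt{K^kT}$ | $\mathrm{poly}(k)$ |
| **SparseBand** | arbitrary | $k^{3/2}\sqrt{KT}$ | $d$ |
| **PackBand** | slates, matchings | $\sqrt{kKT}$ | $k^2$ |
| **PackBand** | $q$-packings | $\sqrt{kKT}$ | $k^q$ |

Three questions remain open. We do not know whether the extra factor $k$ in Theorem 1 is needed. We have not bounded the running time, and for general constraints even the offline problem is NP-hard. Finally, the space needed for slates lies between $k$ and $k^2$, up to logarithms. Our bounds save nothing for full permutations [13], where $K=k^2$.
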